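\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\ba{\bm{a}}
\def\bk{\bm{k}}
\def\bl{{\bm{\ell}}}
\def\bal{\bm{\alpha}}

\title{\bf Optimal designs for hyperspherical harmonic regression below the parameter count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many support points an optimal design needs in regression with hyperspherical
harmonics of order $d$ on the unit sphere in $\R^m$. The product designs of Dette,
Konstantinou, Schorning and G\"osmann have about $2d^{m-1}$ points. Optimality is a system of
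$D_m(2d)\sim 2^md^{m-1}/(m-1)!$ moment equations, and every support point carries $m$ free
parameters. This suggests that about $D_m(2d)/m$ points are needed.
We prove that this count is too large by a power of the dimension. There is an absolute
constant $C_0$ such that, for every $m\ge3$ and all sufficiently large $d$, some design with at
most $C_0m^{-11/10}D_m(2d)$ support points has exactly the information matrix of the uniform
distribution. It is therefore optimal for all $\Phi_p$- and $\Phi_{E_s}$-criteria.
The proof combines Klartag's lattice packings with nested regular polygons in about $\log m$
coordinate planes.
\end{abstract}

\section{Introduction}

Functions of a direction or an orientation are estimated from noisy data in geophysics,
medical imaging and the analysis of crystallographic textures. A standard method is to fit a
truncated series of spherical or hyperspherical harmonics by least squares. The precision of
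the fit depends on the points at which the observations are taken.

For the sphere in $\R^3$ the design problem was solved by \citet{dmp2005}. For the sphere
$\S_m=\{x\in\R^m:\|x\|_2=1\}$ in any dimension it was solved by \citet{dksg2019}. These authors
showed that the uniform distribution is optimal for the $\Phi_p$-criteria of \citet{kiefer1974}
and the $\Phi_{E_s}$-criteria of \citet{harman2004}. For the model of order $d$ they also gave a
product design with $(d+1)^{m-2}(2d+1)$ support points and the same information matrix.
The subject of this paper is how far the number of support points can be reduced without any
loss of information.

A design has the information matrix of the uniform distribution if it integrates all polynomials
of degree $t=2d$ exactly [see \citet{haines2024} and \citet{cdk2024} for statistical uses of this
fact]. Let $D_m(t)\sim 2t^{m-1}/(m-1)!$ be the dimension of the space of these polynomials on
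$\S_m$, and let $N_m(t)$ be the least number of nodes of such a rule with positive weights.
The classical bounds are
\begin{equation}\label{classical}
D_m(\lfloor t/2\rfloor)\le N_m(t)\le D_m(t)
\end{equation}
[see \citet{dgs1977} and \citet{tchakaloff1957}]. \citet{brv2013} showed that the order
$t^{m-1}$ is attained even with equal weights, with a constant depending on $m$.
Better constants are known in low dimensions. For $m=3$, \citet{chengyu2026} obtain
$(13/32+o(1))t^2$ nodes, and \citet{xuxu2026} obtain $(4/(\pi\sqrt3)+o(1))t^2$ nodes with equal
weights. For $m=4$, \citet{kuperberg2006} obtains $(1/8+o(1))t^3$ nodes. The opposite regime of
fixed $t$ and growing $m$ is treated by \citet{kuperberg2006} and \citet{dillon2025}.
For large $m$ and $t\to\infty$ we know of no published upper bound with a smaller leading
coefficient than that in \eqref{classical}.

The usual benchmark for such rules is the \emph{parameter count} $D_m(t)/m$, which goes back to
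\citet{mclaren1963} for $m=3$ [see also \citet{womersley2018} for equal weights]. A node has $m-1$
coordinates and one weight, so with fewer than $D_m(t)/m$ nodes there are more equations than
unknowns. Almost every moment vector therefore requires at least $D_m(t)/m$ nodes.
We show that the uniform distribution requires far fewer. Our main result is
\begin{equation}\label{main}
\limsup_{t\to\infty}\frac{N_m(t)}{D_m(t)}\le \frac{C_0}{m^{11/10}}
\end{equation}
with an absolute constant $C_0$. For these designs the ratio of unknowns to equations tends to
zero as the dimension grows.

Section \ref{sec2} fixes the notation. In Section \ref{sec31} we describe all $\Phi_p$-optimal
designs by moment equations, and in Section \ref{sec32} we prove \eqref{main}. The construction
starts from a rule which is very small but only approximately exact. It comes from the lattice
packings of \citet{klartag2025}. Its error has a special form, and can be removed with fewer points
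than a general error would require. Two auxiliary results are proved in Appendix \ref{app}.

\section{Design criteria and hyperspherical harmonics}\label{sec2}

\subsection{Optimality criteria}\label{sec21}

Consider the model $E[Y|x]=f^T(x)\bm c$, $x\in\S_m$, with uncorrelated observations of equal
variance. A design is a probability measure $\xi$ on $\S_m$, and its information matrix is
$M(\xi)=\int ff^T\,d\xi$. For a matrix $K$ of full column rank $s$ with
$\mathrm{range}(K)\subset\mathrm{range}(M(\xi))$ put
\[
C_K(\xi)=(K^TM^-(\xi)K)^{-1},\qquad
\Phi_p(\xi)=\Big(\frac1s\,\mathrm{tr}\,C_K(\xi)^p\Big)^{1/p},\qquad -\infty\le p<1,
\]
where the cases $p=0$ and $p=-\infty$ are defined as limits. A design maximising $\Phi_p$ is
$\Phi_p$-optimal for estimating $K^T\bm c$ [see \citet{pukelsheim2006}]. A design maximising the sum
of the $s$ smallest eigenvalues of $M(\xi)$ is $\Phi_{E_s}$-optimal.

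\subsection{Harmonics and polynomials}\label{sec22}

Let $m\ge3$ and let $\sigma_m$ be the uniform distribution on $\S_m$. Denote by $H_k$ the space of
hyperspherical harmonics of degree $k$. The $H_k$ are pairwise inequivalent irreducible
representations of the orthogonal group. The space $\Pi_t=\Pi_t(\S_m)=H_0\oplus\dots\oplus H_t$
consists of the polynomials of degree at most $t$ on $\S_m$, and has dimension
\[
D_m(t)=\binom{t+m-1}{m-1}+\binom{t+m-2}{m-1}.
\]
In the model of order $d$ the vector $f$ lists $\sigma_m$-orthonormal bases of $H_0,\dots,H_d$.
By the addition formula, the squares of the basis functions of $H_k$ add up to $\dim H_k$ at every
point. As in \citet{dksg2019} we fix levels $0\le k_0<\dots<k_q\le d$, and let $K^T\bm c$ be the
vector of all coefficients belonging to $H_{k_0},\dots,H_{k_q}$.

A design $\xi$ has \emph{strength} $t$ if $\int g\,d\xi=\int g\,d\sigma_m$ for all $g\in\Pi_t$.
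Thus $N_m(t)$ is the least number of support points of a design of strength $t$.
We use the theorem of Carath\'eodory and Tchakaloff in the following form. Let $V$ be a
finite-dimensional space of continuous functions on a compact set, containing the constants.
Then every finite positive measure on this set agrees on $V$ with a positive measure on the same
set that has at most $\dim V$ atoms.

\section{$\Phi_p$- and $\Phi_{E_s}$-optimal designs with small support}\label{sec3}

\subsection{The set of all optimal designs}\label{sec31}

The first result follows by standard arguments. It shows that the least number of support points
of a $\Phi_p$-optimal design is exactly $N_m(d+k_q)$.

\begin{theorem}\label{thm1}
Let $p\in[-\infty,1)$.
\begin{itemize}
\item[(i)] A design is $\Phi_p$-optimal for estimating $K^T\bm c$ if and only if it has strength $d+k_q$.
\item[(ii)] A design of strength $2d$ is $\Phi_{E_s}$-optimal for every $s$.
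\end{itemize}
\end{theorem}

\begin{proof}
List the coefficients of interest first and partition $M(\xi)$ accordingly. Then
$C_K(\xi)=M_{11}-M_{12}M_{22}^-M_{21}$, and $\mathrm{tr}\,M_{11}=s$ by the addition formula.
The inequality between power means gives $\Phi_p(\xi)\le s^{-1}\mathrm{tr}\,C_K(\xi)\le1$.
Equality holds throughout if and only if $M_{11}=I_s$ and $M_{21}=0$, which is the case for
$\sigma_m$. Hence $\xi$ is optimal if and only if it agrees with $\sigma_m$ on all products $gh$
with $g\in H_{k_j}$ for some $j$ and $h\in\Pi_d$.

The complex span of these products is an invariant space of polynomials of degree at most $d+k_q$,
so it is a sum of complexified spaces $H_l$. Put $k=k_q$ and $z=x_1+ix_2$. For $k\le l\le d+k$ the
span contains the harmonic $z^kz^{l-k}=z^l$. For $l<k$ it contains $z^k\bar z^{\,k-l}$, which is not
orthogonal to $z^l$. So every $H_l$ with $l\le d+k$ occurs, and (i) follows.

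For (ii), every information matrix has trace $D_m(d)$, so its $s$ smallest eigenvalues add up to at
most $s$. A design of strength $2d$ has $M(\xi)=I$ and attains this value.
\end{proof}

\subsection{Discrete optimal designs below the parameter count}\label{sec32}

From now on $C$ denotes absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to
$t\to\infty$ unless stated otherwise, and may depend on the dimension and on other fixed data.
We write $O(t^{-\infty})$ for a quantity which is $O(t^{-k})$ for every $k$. For a bold multi-index,
$|\ba|$ is the sum of the absolute values of its entries.

We use polar coordinates in $J$ coordinate planes, where $1\le J<m/2$. Cubature rules based on such
torus fibrations were studied by \citet{kuperberg2006}. Put
\[
n=m-J-1,\qquad R_t=2^{1-J}\,\frac{t^n}{n!}.
\]
Write the points of the $n$-dimensional sphere $\S_{n+1}$ as $u=(r,y)$ with $r\in\R^J$ and
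$y\in\R^{m-2J}$. With $\T=\R/2\pi\Z$ define
\[
\Psi:\S_{n+1}\times\T^J\to\S_m,\qquad \Psi(u,\theta)=(r_1e^{i\theta_1},\dots,r_Je^{i\theta_J},y).
\]
Let $G=\{u\in\S_{n+1}:r_1,\dots,r_J>0\}$ and let $\lambda$ be the surface measure on $G$.
On $G\times\T^J$ the metric of $\S_m$ is $du^2+\sum_jr_j^2d\theta_j^2$. Hence $\sigma_m$ is the image
under $\Psi$ of the product of $\tau$ and the uniform distribution on $\T^J$, where $\tau$ is the
probability measure proportional to $r_1\cdots r_J\,\lambda$.

For $\ba\in\N_0^J$ let $W(\ba)\subset\Pi_t(\S_{n+1})$ be the real span of the monomials
\[
r^{\ba+2\bm b}\,y^{\bm b'},\qquad \bm b\in\N_0^J,\quad \bm b'\in\N_0^{m-2J},\quad |\ba|+2|\bm b|+|\bm b'|\le t.
\]
Every $g\in\Pi_t(\S_m)$ has an expansion
\begin{equation}\label{fourier}
g(\Psi(u,\theta))=\sum_{\bk\in\Z^J,\ |\bk|\le t}g_{\bk}(u)\,e^{i\bk\cdot\theta},
\end{equation}
where the real and imaginary parts of $g_{\bk}$ lie in $W(|k_1|,\dots,|k_J|)$. By the equation of the
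sphere we may assume that the last exponent in $\bm b'$ is $0$ or $1$. Counting the remaining
monomials gives, uniformly in $\ba$,
\begin{equation}\label{dimW}
\dim W(\ba)\le R_t\,(1-|\ba|/t)_+^n+O(t^{n-1})\le R_t\,e^{-n|\ba|/t}+O(t^{n-1}).
\end{equation}
For vectors with even entries these spaces are nested:
\begin{equation}\label{nested}
W(\ba')\subset W(\ba)\subset W(\bm 0)\qquad\text{if }\ba,\ba'\in(2\N_0)^J\text{ and }\ba'\ge\ba .
\end{equation}
The norm of a linear functional $e$ on $W(\ba)$ is
$\|e\|_{\ba}=\sup\{|e(g)|:g\in W(\ba),\ \|g\|_\infty\le1\}$.

We need two auxiliary results. In both, $n\ge n_0$ for an absolute constant $n_0$, and the proofs are
given in the appendix. The first provides approximate rules with a saving of order $n^2$.

\begin{lemma}\label{lem1}
Let $\gamma_i>0$ be finitely many constants and let $0<\varepsilon_i=\varepsilon_i(t)\to0$. For large $t$
there are a set $X\subset\overline G$ with at most $Cn^{-2}R_t$ points and positive measures $\zeta_i$
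on $X$ such that
\[
\|\zeta_i-(\gamma_i\tau-\varepsilon_i\lambda)\|_{\bm 0}=O(\varepsilon_i^{1+1/J})+O(t^{-\infty}).
\]
\end{lemma}

The second saves only a factor of order $n$, but gives rules which reproduce any small error exactly.

\begin{lemma}\label{lem2}
Let $\ba=\ba(t)\in(2\N_0)^J$ with $\ba/t\to\bal\in[0,\infty)^J$, and put $A=3n+3$. For large $t$ and every
linear functional $e$ on $W(\ba)$ with $\|e\|_{\ba}\le t^{-A}$ there is a positive measure $\eta$ on
$\S_{n+1}$ such that $\eta=\lambda+e$ on $W(\ba)$. Its total mass is $O(1)$, uniformly in $e$, and it has
at most
\[
Cn^{-1}e^{-(n-1)|\bal|}R_t
\]
support points.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm2}
There is an absolute constant $C_0$ with the following property. For every $m\ge3$ there is a number
$t_0(m)$ such that
\[
N_m(t)\le C_0\,m^{-11/10}D_m(t)\qquad\text{for all }t\ge t_0(m).
\]
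In particular, the following holds in the model of order $d\ge t_0(m)$.
\begin{itemize}
\item[(i)] There is a design with at most $C_0m^{-11/10}D_m(d+k_q)$ support points which is
$\Phi_p$-optimal for estimating $K^T\bm c$ for all $p\in[-\infty,1)$.
\item[(ii)] There is a design with at most $C_0m^{-11/10}D_m(2d)$ support points which is
$\Phi_p$-optimal for all $p\in[-\infty,1)$ and all choices of levels, and $\Phi_{E_s}$-optimal for all $s$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from the first assertion and Theorem \ref{thm1}. By \eqref{classical} we may
assume that $m$ exceeds a suitable absolute constant. We take
\[
J=\lfloor\tfrac5{16}\log m\rfloor ,
\]
where $\log$ is the natural logarithm. Since $n+J=m-1$ and $J^2/n\to0$ as $m\to\infty$, we have for
large $m$
\begin{equation}\label{normal}
\lim_{t\to\infty}\frac{R_t}{D_m(t)}\Big(\frac{2t}{n-1}\Big)^J=\frac{(n+J)!}{n!\,(n-1)^J}\le2 .
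\end{equation}

\emph{Step 1: nested polygons.}
The function $x\mapsto\sum_{j\in\Z}2^jxe^{-2^jx}$ is invariant under $x\mapsto2x$. Its mean over $[1,2]$
with respect to $dx/(x\log2)$ is $1/\log2<1.443$. Hence there is an $x_0\in(0,0.005)$ at which it is
less than $1.443$, and then
\begin{equation}\label{dyadic}
x_0+\sum_{j\ge0}2^jx_0e^{-2^jx_0}<1.45 .
\end{equation}
Put $\alpha=x_0/(n-1)$, fix an integer $L$ with $2^L\alpha>1$, and let $h$ be the least even integer with
$h\ge\alpha t$. For $0\le\ell\le L$ let $\mu_\ell$ be the uniform distribution on the subgroup of $\T$ of
order $2^\ell h$. Define $\kappa_0=\Delta_0=\mu_0$, $a_0=0$ and
\[
\kappa_\ell=2\mu_\ell-\mu_{\ell-1},\qquad \Delta_\ell=2(\mu_\ell-\mu_{\ell-1}),\qquad a_\ell=2^{\ell-1}h
\qquad(1\le\ell\le L).
\]
For $\ell\ge1$, $\kappa_\ell$ is the uniform distribution on the $a_\ell$ points which are new at level
$\ell$, and
\[
\kappa_\ell=\Delta_\ell+\tfrac12(\Delta_{\ell-1}+\dots+\Delta_1)+\Delta_0 .
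\]
The Fourier coefficients of $\Delta_\ell$ vanish except at even integers $k$ with $|k|\ge a_\ell$.

As in the method of \citet{smolyak1963} we pass to tensor products. For $\bl\in\{0,\dots,L\}^J$ put
$\kappa_{\bl}=\bigotimes_j\kappa_{\ell_j}$, $\Delta_{\bl}=\bigotimes_j\Delta_{\ell_j}$ and
$\ba_{\bl}=(a_{\ell_1},\dots,a_{\ell_J})$. Write $\bl'>\bl$ if $\bl'\ge\bl$ componentwise and $\bl'\ne\bl$.
There are constants $c_{\bl\bl'}\in[0,1]$ and $\gamma_{\bl}>0$, independent of $t$, such that
\begin{equation}\label{triang}
\kappa_{\bl'}=\Delta_{\bl'}+\sum_{\bl<\bl'}c_{\bl\bl'}\Delta_{\bl},\qquad
\mu_L^{\otimes J}=\sum_{\bl}\gamma_{\bl}\kappa_{\bl}.
\end{equation}
We identify measures on $\S_{n+1}\times\T^J$ with their images under $\Psi$. Since $2^Lh>t$, the expansion
\eqref{fourier} shows that
\begin{equation}\label{target}
\sigma_m=\sum_{\bl}\gamma_{\bl}\,\tau\otimes\kappa_{\bl}\qquad\text{on }\Pi_t(\S_m).
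\end{equation}
By \eqref{fourier} and \eqref{nested} we also have
\begin{equation}\label{inW}
\int g(\Psi(\cdot,\theta))\,d\Delta_{\bl}(\theta)\in W(\ba_{\bl})\qquad\text{for all }g\in\Pi_t(\S_m).
\end{equation}

\emph{Step 2: a design of strength $t$.}
Put $\varepsilon_{\bl}=t^{-(A+1)(J+|\bl|)}$, so that $\varepsilon_{\bl}^{1/J}\le t^{-A-1}$. Lemma \ref{lem1}
gives a set $X$ with at most $Cn^{-2}R_t$ points and positive measures $\zeta_{\bl}$ on $X$ such that
\[
\rho_{\bl}:=\zeta_{\bl}-\gamma_{\bl}\tau+\varepsilon_{\bl}\lambda
\qquad\text{satisfies}\qquad\|\rho_{\bl}\|_{\bm 0}=O(t^{-A-1}\varepsilon_{\bl}).
\]
We construct positive measures $\eta_{\bl}$ of mass $O(1)$ such that the signed measures
\[
e_{\bl}:=\zeta_{\bl}+\varepsilon_{\bl}\eta_{\bl}-\gamma_{\bl}\tau
=\rho_{\bl}+\varepsilon_{\bl}(\eta_{\bl}-\lambda)
\]
satisfy, for every $\bl$,
\begin{equation}\label{system}
e_{\bl}+\sum_{\bl'>\bl}c_{\bl\bl'}e_{\bl'}=0\qquad\text{on }W(\ba_{\bl}).
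\end{equation}
We proceed by downward induction on $|\bl|$. The number of indices does not depend on $t$. Suppose that
$\eta_{\bl'}$ has been chosen for all $\bl'>\bl$. For these indices
$\|e_{\bl'}\|_{\bm 0}=O(\varepsilon_{\bl'})=O(t^{-A-1}\varepsilon_{\bl})$. Equation \eqref{system} requires
$\eta_{\bl}=\lambda+e$ on $W(\ba_{\bl})$, where
\[
e=-\varepsilon_{\bl}^{-1}\Big(\rho_{\bl}+\sum_{\bl'>\bl}c_{\bl\bl'}e_{\bl'}\Big),\qquad
\|e\|_{\ba_{\bl}}\le\|e\|_{\bm 0}=O(t^{-A-1}).
\]
For large $t$, Lemma \ref{lem2} provides such a measure $\eta_{\bl}$. Now consider the positive measures
\[
\xi_1=\sum_{\bl}\zeta_{\bl}\otimes\kappa_{\bl},\qquad
\xi_2=\sum_{\bl}\varepsilon_{\bl}\,\eta_{\bl}\otimes\kappa_{\bl}.
\]
By \eqref{triang}--\eqref{system} we have on $\Pi_t(\S_m)$
\[
\xi_1+\xi_2-\sigma_m=\sum_{\bl}e_{\bl}\otimes\kappa_{\bl}
=\sum_{\bl}\Big(e_{\bl}+\sum_{\bl'>\bl}c_{\bl\bl'}e_{\bl'}\Big)\otimes\Delta_{\bl}=0 .
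\]
In particular $\xi_1+\xi_2$ has mass one, so it is a design of strength $t$.

\emph{Step 3: the support of $\xi_2$.}
We have $h/t\to\alpha$ and $a_\ell/t\to2^{\ell-1}\alpha$ for $\ell\ge1$. The bound in Lemma \ref{lem2}
factorises over the $J$ circles. Hence the number $N_2$ of support points of $\xi_2$ satisfies
\[
N_2\le(1+o(1))\,\frac Cn\,R_t\Big(t\alpha+\sum_{\ell=1}^Lt\,2^{\ell-1}\alpha\,e^{-(n-1)2^{\ell-1}\alpha}\Big)^J .
\]
By \eqref{dyadic} the bracket is at most $0.725\cdot2t/(n-1)$. Since $\frac5{16}\log(1/0.725)>0.1$, we obtain
from \eqref{normal}
\begin{equation}\label{N2}
\limsup_{t\to\infty}\frac{N_2}{D_m(t)}\le\frac Cn\,(0.725)^J\le C\,m^{-11/10}.
\end{equation}

\emph{Step 4: reduction of $\xi_1$.}
The measure $\xi_1$ is carried by the union of tori $\Psi(X\times\T^J)$. Let $N_1$ be the dimension of the
restriction of $\Pi_t(\S_m)$ to this set. By the theorem of Carath\'eodory and Tchakaloff we may replace
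$\xi_1$ by a positive measure with at most $N_1$ atoms, without changing the integrals of $\Pi_t(\S_m)$.
From \eqref{fourier} and \eqref{dimW},
\begin{align*}
N_1&\le\sum_{|\bk|\le t}\min\big\{\#X,\ \dim W(|k_1|,\dots,|k_J|)\big\}\\
&\le CR_t\sum_{\bk\in\Z^J}\min\{n^{-2},e^{-n|\bk|/t}\}+O(t^{m-2}).
\end{align*}
Let $\beta=5/32$. The last minimum is at most $n^{-2(1-\beta)}e^{-\beta n|\bk|/t}$, and
$\sum_{k\in\Z}e^{-\beta n|k|/t}\sim2t/(\beta n)$. Since $2\beta+\frac5{16}\log(1/\beta)<0.9$, it follows from
\eqref{normal} that
\begin{equation}\label{N1}
\limsup_{t\to\infty}\frac{N_1}{D_m(t)}\le C\,n^{-2+2\beta}\beta^{-J}\le C\,m^{-11/10}.
\end{equation}
As $N_m(t)\le N_1+N_2$, the theorem follows from \eqref{N2} and \eqref{N1}.
\end{proof}

\begin{example}\label{ex1}\rm
Suppose that all coefficients are of interest, so that $t=2d$. Table \ref{tab1} compares the numbers of
support points as $d\to\infty$.
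\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
 & coefficient of $d^{m-1}$\\
\hline
product design of \citet{dksg2019} & $2$\\
upper bound in \eqref{classical} & $m\cdot2^m/m!$\\
parameter count & $2^m/m!$\\
Theorem \ref{thm2} & $C_0\,m^{-1/10}\cdot2^m/m!$\\
\hline
lower bound in \eqref{classical} & $2m/m!$\\
\hline
\end{tabular}
\caption{\it Numbers of support points for the model of order $d$ on $\S_m$.}
\label{tab1}
\end{table}

Theorem \ref{thm2} is an existence result. We have not estimated $C_0$ or $t_0(m)$, so no improvement is
claimed in any particular small dimension. The weights of the designs are very unequal. We have no reason
to think that the exponent $11/10$ is best possible, and the gap to the lower bound remains exponential
in $m$.
\end{example}

\appendix

\section{Technical results}\label{app}

In this appendix $|\cdot|$ also denotes the Euclidean norm of a non-bold vector and the volume of a set.
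We write $\lesssim$ for inequalities with a constant independent of $t$ and of the function $g$.

\subsection{Periodic rules in Euclidean space}

Let $B$ be the open unit ball in $\R^n$. For real $g\in C_c^\infty(\R^n)$ put
\[
\hat g(\omega)=\int g(x)e^{-2\pi i\omega\cdot x}dx,\qquad [g]=\sup_{|\omega|\ge1}|\omega|^{n+2}|\hat g(\omega)|.
\]
A \emph{periodic rule} is a finite union $Y$ of cosets of a lattice, with positive weights $w_x$ that are
constant on each coset. Its density is the number of points per unit volume. We consider two properties,
each required for all real $g\in C_c^\infty(\R^n)$:
\begin{align}
\Big|\sum_{x\in Y}w_xg(x)-\int g\,dx\Big|&\lesssim[g],\label{Q}\\
\|g\|_\infty&\lesssim\sum_{x\in Y}\big(|g(x)|+|\nabla g(x)|\big)+[g].\label{Samp}
\end{align}
We use two results from the geometry of numbers.
\begin{itemize}
\item[(K)] There is a lattice $\Lambda\subset\R^n$ with $\Lambda\cap B=\{0\}$ and $\det\Lambda\le Cn^{-2}|B|$
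[see \citet{klartag2025}].
\item[(R)] Let $\Lambda\subset\R^n$ be a random lattice of determinant one, with the invariant distribution.
Let $1\le k<n$ and let $\phi\ge0$ be measurable on $(\R^n)^k$. Then the expected sum of $\phi$ over all
linearly independent $k$-tuples in $\Lambda$ equals $\int\phi$ [see \citet{siegel1945} and \citet{rogers1955}].
\end{itemize}

\begin{lemma}\label{flat}
Let $n\ge n_0$.
\begin{itemize}
\item[(i)] There is a periodic rule of density at most $Cn^{-2}|B|$ which satisfies \eqref{Q}.
\item[(ii)] There is a periodic rule of density at most $Cn^{-1}|B|$ which satisfies \eqref{Q} and \eqref{Samp}.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) take the dual lattice $Y=\Lambda^*$ of the lattice in (K), with weights $1/\det\Lambda$, and use
Poisson summation. The proof of (ii) has three steps. For a finite set $F\subset\R^n$ let $\nu(F)$ be the
dimension of the space of linear relations among the vectors $(1,x)$, $x\in F$. It does not increase when
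points are removed.

\emph{Step 1: there is a lattice $\Lambda$ with $\Lambda\cap B=\{0\}$ and $\det\Lambda\le80|B|/n$, such that
the mean of $\nu((z+\Lambda)\cap B)$ over $z\in\R^n/\Lambda$ is at most $1/2$.}

In this step all limits are for $n\to\infty$. Let $\Lambda$ be as in (R) and let $z$ be uniform on
$\R^n/\Lambda$. Choose $R$ such that $V:=|RB|=n/40$, and put $F=(z+\Lambda)\cap RB$ and
$k_1=\lfloor n/10\rfloor$. Let $\mathcal B$ be the event that $F$ has an affinely dependent subset with at most
$k_1$ points.

A minimal such subset $\{x_1,\dots,x_k\}$ has $k\ge3$. It satisfies $\sum a_ix_i=0$ with coprime nonzero
integers $a_i$ and $\sum a_i=0$. In particular $|a|^2\ge k_*:=\max(k,4)$. For given $a$ choose
$U\in GL_k(\Z)$ with first column $(1,\dots,1)^T$ and $a^TU=(0,\dots,0,1)$, and substitute
$x_i=\sum_jU_{ij}y_j$. Then $y_1\in z+\Lambda$, $y_k=0$, and $y_2,\dots,y_{k-1}$ are linearly independent
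vectors of $\Lambda$.

The function $\phi(x)=\exp(\frac n2(1-|x|^2/R^2))$ is at least $1$ on $RB$. Its integral is
$I=(2\pi eR^2/n)^{n/2}\sim\sqrt{\pi n}\,V$, so $1\le I\le n^2$ for large $n$. We average over $z$ and apply (R).
The expected number of tuples with relation $a$ is then at most
\[
\int\prod_{i=1}^k\phi(x_i)\Big|_{y_k=0}dy_1\cdots dy_{k-1}=I^{k-1}\Big(\frac e{|a|^2}\Big)^{n/2}.
\]
Indeed, the integral is $I^k$ times the density at $0$ of $\sum a_iZ_i$, where the $Z_i$ are independent
centred normal vectors with covariance $(R^2/n)I_n$.

The number of $a\in(\Z\setminus\{0\})^k$ with $|a|\le\varrho$ is at most the volume of the $k$-dimensional ball
of radius $\varrho$, and thus at most $(2\pi e\varrho^2/k)^{k/2}$. Partial summation gives
\[
\sum_{|a|^2\ge k_*}|a|^{-n}\le\frac n{n-k}\Big(\frac{2\pi ek_*}k\Big)^{k/2}k_*^{-n/2}\le2\cdot5^kk_*^{-n/2}.
\]
Therefore
\[
P(\mathcal B)\le2\sum_{k=3}^{k_1}(5n^2)^k(e/k_*)^{n/2}.
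\]
The terms with $k\le\sqrt n$ are at most $(5n^2)^{\sqrt n}(e/4)^{n/2}$, and the others are at most
$C^nn^{n/5-n/4}$. So $P(\mathcal B)$ is exponentially small. Since $\E(\#F)^2=V^2+V$ by (R), the Cauchy--Schwarz
inequality gives $\E[\nu(F)1_{\mathcal B}]\to0$.

Outside $\mathcal B$ we have $\nu(F)=0$ if $\#F\le k_1$. If $\#F>k_1$, then $\nu(F)\le\#F\le\binom{\#F}{k_1}$ and
all subsets of size $k_1$ are affinely independent. By (R),
$\E[\nu(F)1_{\mathcal B^c}]\le V^{k_1}/k_1!\to0$. Hence $\E\,\nu(F)\to0$.

We remove the short lattice vectors by a device of \citet{rogers1947}. Let $\varrho_1\le\dots\le\varrho_n$ be the
successive minima of $\Lambda$. Let $b_1,\dots,b_n$ be the Gram--Schmidt orthonormalisation of independent
lattice vectors attaining them. Let $\mathcal E\subset RB$ be the open ellipsoid with semi-axes
$\min(\varrho_i,R)\,b_i$. If $0\ne v\in\Lambda$ and $i$ is the largest index with $v\cdot b_i\ne0$, then
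$|v|\ge\varrho_i$, and so $v\notin\mathcal E$. Moreover $|\mathcal E|\ge Ve^{-S}$, where
\[
S=\frac12\sum_{v\in\Lambda\setminus\{0\}}\log_+\frac R{|v|},\qquad \E S=\frac V{2n}=\frac1{80}.
\]
For large $n$ there is thus a lattice for which both $S$ and the mean of $\nu(F)$ over $z$ are at most $1/2$.
Then $|\mathcal E|\ge n/80$, and a linear map taking $\mathcal E$ to $B$ completes Step 1.

\emph{Step 2: an exact rule on a torus.}
Let $\Lambda$ be the lattice from Step 1, let $k$ be a large integer and put $P=k\Lambda^*$. Let $E$ be the
space of real trigonometric polynomials on $\R^n/P$ with frequencies in $B\cap k^{-1}\Lambda$. We claim that
there is a positive rule with at most $2k^n$ nodes which integrates $E$ exactly over $\R^n/P$, and such that no
nonzero $g\in E$ vanishes together with its gradient at all nodes.

The rule with equal weights on the $k^n$ points of $\Lambda^*/P$ is exact on $E$, because $\Lambda\cap B=\{0\}$.
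Let $E_0$ consist of those $g\in E$ which vanish with their gradient on $\Lambda^*$. In terms of the Fourier
coefficients $g_\omega$, this means that $\sum g_\omega(1,\omega)=0$ over each coset of $\Lambda$. Therefore
\[
c:=\dim E_0=\sum_{z\in k^{-1}\Lambda/\Lambda}\nu((z+\Lambda)\cap B).
\]
The summand is bounded, and locally constant in $z$ outside a closed null set. So $k^{-n}c$ converges to its
mean, and $c+1\le k^n$ for large $k$. If $c=0$ the claim is proved, so assume $c\ge1$.

Every $g\in E_0$ has integral zero, so no nonzero $g\in E_0$ is nonnegative. Hence $0$ is an interior point of
the convex hull of finitely many point evaluations in the dual space $E_0^*$. This remains true if the points
are moved slightly. By analyticity we can move them so that any $c$ of these evaluations are linearly
independent. Carath\'eodory's theorem now gives a rule with $c+1$ nodes and positive weights which annihilates
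$E_0$. No nonzero $g\in E_0$ vanishes at all its nodes.

Let $Q_1(v)\in E^*$ be the error functional of the lattice rule after its nodes and weights have been shifted by
a parameter vector $v$. Let $Q_2(v')\in E^*$ be the second rule after a shift by $v'$. Then $Q_1(0)=0$, and the
range of $Q_1'(0)$ is the annihilator of $E_0$, which contains $Q_2(0)$. The map
\[
(\varepsilon,v,v')\mapsto\varepsilon^{-1}Q_1(\varepsilon v)+Q_2(v')
\]
extends smoothly to $\varepsilon=0$ and has a zero $(0,v_0,0)$. Its derivative in $(v,v')$ is onto at this zero,
since a function annihilated by the range lies in $E_0$ and vanishes at the nodes of the second rule. By the
implicit function theorem there is a nearby zero with $\varepsilon>0$ at which this derivative is still onto.
The shifted lattice rule plus $\varepsilon$ times the shifted second rule has the claimed properties.

\emph{Step 3: proof of \eqref{Q} and \eqref{Samp}.}
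Let $Y$ be the periodic extension of this rule. Its density is at most $2\det\Lambda$. Let $\delta$ be the covering
radius of $P^*=k^{-1}\Lambda$, and take $k$ so large that $1-2\delta\ge2^{-1/n}$. We prove both inequalities with
$[g]$ replaced by the supremum $[g]'$ over $|\omega|\ge1-2\delta$. Rescaling $Y$ by the factor $1-2\delta$ then
gives the lemma, and at most doubles the density.

The $P$-periodisation of $g$ has Fourier coefficients $\hat g(\omega)/\det P$, $\omega\in P^*$. It therefore differs
from an element of $E$ by a function of supremum norm $\lesssim[g]'$. This proves \eqref{Q}.

For \eqref{Samp} let $\hat\psi$ be the convolution of the uniform density on the Voronoi cell of $P^*$ with a smooth
even probability density on $\delta B$. Then $\psi$ is a real Schwartz function, $\psi(0)=1$, $\psi=0$ on
$P\setminus\{0\}$, and $\hat\psi$ vanishes outside $2\delta B$. For $z\in\R^n$ let $g_z$ be the $P$-periodisation of
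$g\,\psi(\cdot-z)$, so that $g_z(z)=g(z)$. Its Fourier coefficients at $|\omega|\ge1$ are
$\lesssim|\omega|^{-n-2}[g]'$, uniformly in $z$. So $g_z$ differs from an element of $E$ by a function of
$C^1$-norm $\lesssim[g]'$. By Step 2, the sum of $|\cdot|+|\nabla\cdot|$ over $Y/P$ is a norm on $E$. It follows that
\[
|g(z)|\le\|g_z\|_\infty\lesssim\sum_{Y/P}(|g_z|+|\nabla g_z|)+[g]'\lesssim\sum_Y(|g|+|\nabla g|)+[g]'. \qedhere
\]
\end{proof}

\subsection{Transfer to the sphere}

We now place rescaled periodic rules in coordinate patches. For $m=3$, Poisson summation in patches and sampling
inequalities for gradients were used by \citet{xuxu2026}. A function on $\S_{n+1}$ is called \emph{even} if it is
even in each of $r_1,\dots,r_J$.

\begin{lemma}\label{transfer}
Let $Y$ be a periodic rule of density $\vartheta|B|$ which satisfies \eqref{Q}, and let $\ba$ and $\bal$ be as in
Lemma \ref{lem2}. For large $t$ there is a positive measure $\lambda_t=\sum_jw_j\delta_{u_j}$ on $\overline G$ of mass
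$O(1)$, with at most $3\vartheta e^{-(n-1)|\bal|}R_t$ terms, such that
\begin{equation}\label{approx}
\Big|\int\psi g\,d\lambda_t-\int\psi g\,d\lambda\Big|=O(t^{-\infty})\|g\|_\infty,\qquad g\in W(\ba),
\end{equation}
for every fixed smooth even function $\psi$. If $Y$ also satisfies \eqref{Samp}, then there is a set $\mathcal F$ of
indices with $w_j\gtrsim t^{-n}$ for $j\in\mathcal F$ and
\begin{equation}\label{norming}
\|g\|_\infty\lesssim\sum_{j\in\mathcal F}\big(|g(u_j)|+|\nabla g(u_j)|\big),\qquad g\in W(\ba).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an integral.} Define $b(u)=(1-\sum_j\alpha_j^2/r_j^2)_+^{1/2}$ on $G$. We claim that
\begin{equation}\label{weyl}
\int_Gb^n\,d\lambda\le2\lambda(G)\,e^{-(n-1)|\bal|}.
\end{equation}
Put $z=|\bal|$. We may assume $z>0$. Let $Z$ be standard normal in $\R^{n+1}$ and $U=Z/|Z|$. The classical formula
$\E\exp(-x^2/(2Z_1^2))=e^{-|x|}$ shows that $\sum_j\alpha_j^2/Z_j^2$ and $z^2/Z_1^2$ have the same Laplace transform.
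The variable $\log|Z|^2$ is independent of $U$ and its characteristic function has no zeros. Taking logarithms, we
conclude that $\sum_j\alpha_j^2/U_j^2$ and $z^2/U_1^2$ have the same law. So the integral vanishes if $z\ge1$.

The density of $|U_1|$ on $[0,1]$ is $c_n(1-x^2)^{n/2-1}$. For $z<1$ we obtain
\begin{align*}
\frac1{\lambda(G)}\int_Gb^n\,d\lambda&\le c_n\int_z^1\big[(1-z^2/x^2)(1-x^2)\big]^{n/2-1}dx\\
&=c_n\int_z^1\big[(1-z)^2-(x-z/x)^2\big]^{n/2-1}dx\le2(1-z)^{n-1}.
\end{align*}
In the last step we substituted $v=x-z/x$ and used $dx\le dv$. This proves \eqref{weyl}.

\emph{Step 2: the patches.} Let $\phi\ge0$ be a smooth nondecreasing function with $\phi(x)+\phi(-x)=1$ and
$\phi(-\delta)=0$ for a small $\delta>0$. Put $\chi(u)=\prod_j\phi(r_j)$. Then $\chi\ge2^{-J}$ on $\overline G$, and
$\int g\,d\lambda=\int_{\S_{n+1}}\chi g\,du$ for every even $g$.

Divide the sphere into small cells with boundaries of measure zero, and smooth their indicator functions on a much
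smaller scale. This gives a finite decomposition $\chi=\sum_i\chi_i$ with $0\le\chi_i\in C_c^\infty(U_i)$, where $U_i$
is a slightly enlarged, Jordan measurable open cell. We omit the terms with $\chi_i=0$. If $\overline{U_i}\subset G$,
choose a number $b_i$ slightly larger than $\sup_{U_i}b$. Otherwise put $b_i=2$. Let $\varphi_i(v)=\exp(v/b_i)$, where
$\exp$ is the exponential map at a point of $U_i$. Let $V_i\subset\R^n$ be the corresponding coordinate domain of $U_i$.

The function $b$ is bounded and continuous on $G$, and $\partial G$ has measure zero. So $\sum_i|V_i|$ can be made
arbitrarily close to $\int_Gb^nd\lambda$. By \eqref{weyl} we can fix these data, independently of $t$, such that
\begin{equation}\label{volume}
\sum_i|V_i|<3\lambda(G)\,e^{-(n-1)|\bal|}.
\end{equation}
The exponential map does not increase lengths. Hence $\omega\cdot v$, viewed as a function on $U_i$, has a gradient of
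length at least $b_i|\omega|$.

\emph{Step 3: localisation of frequencies.} For fixed $\psi\in C_c^\infty(U_i)$ and $g\in W(\ba)$ put
$g_\psi(x)=(\psi g)(\varphi_i(2\pi x/t))$ for $2\pi x/t\in V_i$, and $g_\psi(x)=0$ otherwise. We claim that
\begin{equation}\label{local}
[g_\psi]=O(t^{-\infty})\|g\|_\infty .
\end{equation}
Let $|\omega|\ge1$ and $\varrho=t|\omega|$. Then
\[
\hat g_\psi(\omega)=\Big(\frac t{2\pi}\Big)^n\int_{V_i}(\psi g)(\varphi_i(v))\,e^{-it\omega\cdot v}\,dv .
\]
Suppose first that $\overline{U_i}\subset G$. The function $F=g(u)e^{i\ba\cdot\theta}$ is a complex polynomial of degree at
most $t$ on $\S_m$. The last integral equals $\int_{\S_m}F\psi_0e^{-i\varrho\Theta}d\sigma_m$, where
$\varrho\Theta=t\omega\cdot v+\ba\cdot\theta$, and $\psi_0$ is a fixed smooth function supported in
$\Psi(U_i\times\T^J)$. The factor $e^{-i\varrho\Theta}$ is single-valued there. All derivatives of $\Theta$ are bounded
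uniformly in $t$ and $\omega$. Since $\varrho\ge t$,
\[
\varrho^2|\nabla\Theta|^2\ge b_i^2\varrho^2+\sum_ja_j^2/r_j^2\ge b_i^2\varrho^2+(1-b^2-o(1))t^2
\ge(b_i^2-b^2)\varrho^2+(1-o(1))t^2 .
\]
Let $F_l$ be the harmonic component of $F$ of degree $l\le t$. It satisfies $-\nabla^2F_l=\mu F_l$ with
$\mu\le t(t+m-2)$. So for large $t$ the function $P=|\nabla\Theta|^2-\mu/\varrho^2$ is bounded below by a positive constant
on the support of $\psi_0$. Direct differentiation gives
\[
(-\nabla^2-\mu)\big(\varrho^{-2}P^{-1}\psi_0e^{-i\varrho\Theta}\big)=(\psi_0-\varrho^{-1}\psi_1)e^{-i\varrho\Theta},
\]
where $\psi_1$ is supported in the support of $\psi_0$ and has uniformly bounded derivatives of every order. The integral
of the left side against $F_l$ is zero. So we may replace $\psi_0$ by $\varrho^{-1}\psi_1$, and repeat the argument. This
gives $\int F_l\psi_0e^{-i\varrho\Theta}d\sigma_m=O(\varrho^{-k})\|F_l\|_{L^2}$ for every $k$. Since
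$\|F_l\|_{L^2}\le\|g\|_\infty$, summation over $l$ yields \eqref{local}.

For the remaining patches we apply the same argument on $\S_{n+1}$, with $F=g$ and $\varrho\Theta=t\omega\cdot v$. In that
case $|\nabla\Theta|\ge b_i=2$.

\emph{Step 4: the measure.} Let $\mathcal J_i$ be the Jacobian of $\varphi_i$, viewed as a function on $U_i$. For each $i$
and each $x\in Y$ with $2\pi x/t\in V_i$ take the node $u=\varphi_i(2\pi x/t)$ with weight
$(2\pi/t)^nw_x\chi_i(u)\mathcal J_i(u)$. Reflect all nodes into $\overline G$. This changes neither the values of even
functions nor the lengths of their gradients. The total mass is $O(1)$, and the number of nodes is
$(1+o(1))\vartheta|B|(t/2\pi)^n\sum_i|V_i|$. The required bound follows from \eqref{volume} and the identity
$|B|\lambda(G)(t/2\pi)^n=R_t$. To obtain \eqref{approx}, apply \eqref{Q} to $g_{\psi\chi_i\mathcal J_i}$, use \eqref{local}
and sum over $i$.

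Finally, there is a $c>0$ such that the sets $\{\chi_i\ge2c\}$ cover $\overline G$. Let $\mathcal F$ consist of the nodes,
from any patch $i$, at which $\chi_i>c$ before reflection. Choose $\psi_i\in C_c^\infty(\{\chi_i>c\})$ equal to $1$ on
$\{\chi_i\ge2c\}$. The even function $|g|$ attains its maximum on $\overline G$. We apply \eqref{Samp} to each $g_{\psi_i}$.
By \eqref{local} the terms $[g_{\psi_i}]$ can be absorbed in the left side, and \eqref{norming} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem1}}

Let $w$ be the density of $\tau$ with respect to $\lambda$. At points where $\gamma_iw<\varepsilon_i$ we have
$\min_jr_j=O(\varepsilon_i^{1/J})$. So the negative part of $\gamma_i\tau-\varepsilon_i\lambda$ has mass
$O(\varepsilon_i^{1+1/J})$, and it suffices to approximate the positive part $\tau_i$.

Let $\delta>0$ be small. Choose $\psi\in C_c^\infty(G)$ with $0\le\psi\le1$ and $\psi=1$ at distance at least $\delta$ from
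$\partial G$. For large $t$ the function $\gamma_iw-\varepsilon_i$ is positive on the support of $\psi$. Take $\lambda_t$ from
Lemma \ref{transfer}, with $\ba=\bm 0$ and the rule of Lemma \ref{flat}(i). It has at most $Cn^{-2}R_t$ nodes. We apply
\eqref{approx} to the even extensions of $\psi w$ and $\psi$. This shows that the positive measure
$\psi(\gamma_iw-\varepsilon_i)\lambda_t$ approximates $\psi\tau_i$ with error $O(t^{-\infty})$.

The measure $(1-\psi)\tau_i$ has bounded mass. It can be split into $O(\delta^{1-n})$ positive pieces, each carried by a
geodesic ball of radius $\delta$. Along a geodesic, a function $g\in W(\bm 0)$ is a trigonometric polynomial of degree at
most $t$. Let $k=\lceil2e\delta t\rceil$. By Bernstein's inequality, the Taylor polynomial of $g$ of degree $k-1$ in normal
coordinates approximates $g$ on such a ball with error at most
\[
\frac{(\delta t)^k}{k!}\|g\|_\infty\le2^{-k}\|g\|_\infty .
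\]
By the theorem of Carath\'eodory and Tchakaloff, each piece can be replaced by a positive measure on the same part of
$\overline G$ with at most $k^n$ atoms and the same moments up to degree $k-1$ in these coordinates. The error is
$O(t^{-\infty})$. For all $i$ together this adds $O(\delta t^n)$ points when $t$ is large, with an implied constant independent
of $\delta$. For small $\delta$ this is less than $n^{-2}R_t$. \qed

\subsection{Proof of Lemma \ref{lem2}}

We make an approximate rule exact by a topological argument, in the spirit of \citet{brv2013}. If $W(\ba)=\{0\}$ there is
nothing to prove. Otherwise take $\lambda_t$ and $\mathcal F$ from Lemma \ref{transfer}, with the rule of Lemma \ref{flat}(ii).
The number of nodes is then as required.

Let $z=(x_j,v_j)_{j\in\mathcal F}$, where $x_j\in\R$ and $v_j$ is a tangent vector at $u_j$, and let $|z|$ be its Euclidean norm.
Define $\eta_z$ by replacing the term $w_j\delta_{u_j}$ of $\lambda_t$ with $(w_j+x_j)\delta_{\exp_{u_j}(v_j/w_j)}$ for each
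$j\in\mathcal F$. As functionals on $W(\ba)$ we have $\eta_z=\lambda_t+\mathcal Lz+\mathcal R(z)$, where
\[
(\mathcal Lz)(g)=\sum_{j\in\mathcal F}\big(x_jg(u_j)+v_j\cdot\nabla g(u_j)\big).
\]
Bernstein's inequality along geodesics gives
\[
\|\mathcal R(z)\|_{\ba}\le\sum_{j\in\mathcal F}\frac{t|x_j||v_j|+t^2|v_j|^2}{w_j}\lesssim t^{n+2}|z|^2 .
\]
By \eqref{norming} and the Cauchy--Schwarz inequality, the adjoint of $\mathcal L$ satisfies
$|\mathcal L^*g|\gtrsim t^{-n/2}\|g\|_\infty$. Hence $\mathcal L$ is onto, and the solution of least Euclidean norm defines a linear
right inverse $\mathcal T$ of norm $O(t^{n/2})$.

Put $\varrho=t^{-2n-3}$ and consider the continuous map
\[
z\mapsto\mathcal T\big(\lambda-\lambda_t+e-\mathcal R(z)\big)
\]
on the ball $|z|\le\varrho$. By \eqref{approx} with $\psi=1$, its values have norm
\[
O\big(t^{n/2}(t^{-3n-3}+t^{n+2}\varrho^2)\big)=o(\varrho).
\]
For large $t$, Brouwer's theorem gives a fixed point $z$, and then $\eta_z=\lambda+e$ on $W(\ba)$. The weights remain positive
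because $|x_j|\le\varrho=o(t^{-n})$. The total mass changes by $O(t^{n/2}\varrho)=o(1)$. \qed

\end{document}
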